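# Estimation, twisted signed lifts, and zero private capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirche showed that a quantum channel has zero private capacity if its environment estimates every encoded bit at least as well as the receiver, in mean square and at every blocklength. Complete signed lifts and transposed simulation both guarantee this. We ask whether zero capacity forces such estimators to exist, and whether these are the only single-letter ways to obtain them. We first prove the converse of Hirche's criterion for all finite-dimensional channels. Private capacity vanishes exactly when, at every blocklength, each receiver observable has a state-independent unbiased environmental estimator with no larger variance. The proof rests on Hardy's uncertainty principle. We then introduce signed lifts with a twist $t\in[0,1]$, whose endpoints are the complete signed lift and its transpose. For wiretap channels with classical input whose eavesdropper states span an algebra, the secrecy capacity vanishes exactly when a twisted lift exists for one use. The admissible twists form an interval, and two zero-capacity channels in this class superactivate exactly when their intervals are disjoint. Every closed subinterval of $[0,1]$ occurs with two-qubit outputs, so no twist can be omitted.

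## 1 Introduction

Let $\mathcal W=(\mathcal M,\mathcal N)$ be a pair of channels, with $\mathcal N:A\to B$ leading to Bob and $\mathcal M:A\to E$ to Eve. Put
$$
C_s(\mathcal W)=\sup_{n\ge1}\frac1n\sup_{\{p_u,\rho_u^{A^n}\}}\bigl[I(U:B^n)-I(U:E^n)\bigr].\tag{1.1}
$$
For a classical input this is the secrecy capacity of a wiretap channel. For $\mathcal M=\mathcal N^c$ it is the private capacity $P(\mathcal N)$ [1, 2]. It vanishes exactly when $\mathcal M$ is less noisy than $\mathcal N$ at every blocklength. If all systems are classical, one use decides this, and a comparison of $\chi^2$ divergences is necessary and sufficient [3, 4]. With quantum outputs, private information is nonadditive even for classical inputs [5, 6].

Recent work has produced sufficient conditions that go beyond antidegradability. Zhu and Wang [7] introduced complete variance-dominating signed lifts. These are linear maps that replace Bob's observables by unbiased estimators for Eve without increasing variances, in the presence of any reference. A second condition asks that Eve simulate the transpose of Bob's output. It underlies the examples of private-capacity superactivation in [8, 9]. Hirche [10] derived from both conditions the estimation comparison
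$$
\operatorname{MMSE}(U|E^n)\le\operatorname{MMSE}(U|B^n)\quad\text{for all $n$ and all equiprobable binary encodings},\tag{1.2}
$$
and proved that it implies zero private capacity. His Figure 2(b) draws the channels satisfying (1.2) as a subclass of those with zero private capacity.

Our aim is to run these arguments backwards. Does the absence of secrecy force Eve to have good estimators? If so, must they come from a complete signed lift or its transpose?

The first question has a positive answer for every finite-dimensional pair (Theorem 2.4):
$$
C_s(\mathcal W)=0\iff(1.2)\iff
\begin{array}{c}\text{for every $n$, every observable on $B^n$ has an unbiased}\\ \text{estimator on $E^n$ with no larger variance.}\end{array}\tag{1.3}
$$
The two classes in Hirche's figure therefore coincide. In particular, one binary encoding on which Bob has the smaller mean-square error certifies positive capacity, even if Eve has the larger Holevo information on that encoding.

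The second question has a negative answer, and we determine what is missing for a class of wiretap channels. Suppose that a classical letter $a$ produces the state $\mu_a$ for Eve and $\nu_a$ for Bob. Suppose also that the span of the $\mu_a$ is an algebra, as it is when they span all operators on $E$. Then $C_s(\mathcal W)=0$ if and only if there are a Hermiticity-preserving linear map $\mathcal J$ and a number $t\in[0,1]$ with
$$
\operatorname{Tr}\mu_a\mathcal J(Y)=\operatorname{Tr}\nu_aY,\qquad
\operatorname{Tr}\mu_a\mathcal J(Y)^\dagger\mathcal J(Y)\le\operatorname{Tr}Y^\dagger\nu_a^{t}\,Y\nu_a^{1-t}\tag{1.4}
$$
for all $a$ and $Y$ (Theorem 3.4). This criterion involves one use and no reference. At $t=0$ it describes a complete signed lift, and at $t=1$ a complete signed lift of the transposed channel. The admissible values of $t$ form an interval $\mathsf{Tw}(\mathcal W)$, and within this class
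$$
C_s(\mathcal W_1\otimes\mathcal W_2)=0\iff\mathsf{Tw}(\mathcal W_1)\cap\mathsf{Tw}(\mathcal W_2)\ne\emptyset.\tag{1.5}
$$
For every $t\in[0,1]$ there is a pair whose interval is exactly $\{t\}$.

Several ingredients have earlier sources. The Gaussian limit in Section 2 is an elementary case of quantum local asymptotic normality [11], applied to Uhlmann purifications [12]. Hayashi [13] showed that the SLD Fisher information bounds the large deviations of estimators under a uniform consistency requirement, and Lemma 2.1 has a similar effect. Exact positivity thresholds for the quantum capacity are known for single-mode Gaussian channels; see [14] and the references there. The quadratic forms in Section 3 appear in [15, 16]. Frenkel, Mosonyi, Vrana, and Weiner [17] characterized weighted geometric means by inequalities between tensor powers, which is the closest precedent for the way $t$ arises here.

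Section 2 proves (1.3). Section 3 develops twisted lifts and proves (1.4) and (1.5). Section 4 gives examples, and Section 5 discusses the limits of the results. Two auxiliary arguments are in the appendices.

### 1.1 Notation and preliminaries

Channel inputs and outputs are finite dimensional, and logarithms are natural. We write $\mathcal L(A)$ for the operators on $A$, $\Phi^\dagger$ for the adjoint of a channel, $\Phi_n=\Phi^{\otimes n}$, and $T$ for transposition. Each output space is restricted to $\operatorname{supp}\Phi(I)$, so faithful inputs have faithful outputs. Tensor products of pairs are taken componentwise.

For a state $\omega$ and Hermitian $Z$, let
$$
q_\omega(Z)=\sup_{G=G^\dagger}\{2\operatorname{Tr}ZG-\operatorname{Tr}\omega G^2\}.\tag{1.6}
$$
If $Z=(\omega L+L\omega)/2$ with $L$ Hermitian, then $L$ is a symmetric logarithmic derivative (SLD), and $q_\omega(Z)=\operatorname{Tr}\omega L^2=\operatorname{Tr}ZL$. The measured $\chi^2$ divergence is $\chi^2_{\rm m}(\rho\Vert\omega)=q_\omega(\rho-\omega)$. For a uniform sign $U$ encoded in the states $\omega\pm Z$ on $B$, at trace distance $d=\Vert Z\Vert_1$, we have [10, Proposition 2.1 and Lemma 2.2]
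$$
1-\operatorname{MMSE}(U|B)=q_\omega(Z),\qquad d^2\le q_\omega(Z)\le d.\tag{1.7}
$$

A *complete signed lift* is a Hermiticity-preserving linear map $\mathcal J:\mathcal L(B)\to\mathcal L(E)$ with $\mathcal M^\dagger\mathcal J=\mathcal N^\dagger$ such that $\mathrm{id}_R\otimes\mathcal J$ increases no variance, for any reference $R$ and any input state on $RA$. It implies that $\mathcal M$ is *completely less noisy* than $\mathcal N$, meaning $I(U:RE)\ge I(U:RB)$ for all ensembles on $RA$ [7], [10, Theorem 3.2]. The latter order tensorizes [18, Lemma 3.1].

## 2 From estimation to secrecy

We first construct an ensemble with positive private information in a Gaussian experiment. We then reproduce that experiment using many copies of an arbitrary pair in which Bob has an estimation advantage.

### 2.1 A Gaussian experiment

For $x\in\mathbb R$, consider the unit vectors in $L^2(\mathbb R)$ given by
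$$
\varphi_x(u)=(2/\pi)^{1/4}e^{-(u-x)^2},\qquad\langle\varphi_x|\varphi_y\rangle=e^{-(x-y)^2/2}.\tag{2.1}
$$
A position measurement returns $x$ plus Gaussian noise of variance $1/4$. We will show that any smaller noise variance gives Bob secrecy against an eavesdropper who holds $\varphi_x$ itself.

We use Hardy's theorem [19] in the following form. Put $\hat g(\xi)=\int g(x)e^{-ix\xi}dx$. If $|g(x)|\le Ce^{-ax^2}$ and $|\hat g(\xi)|\le Ce^{-b\xi^2}$ with $a,b>0$ and $ab>1/4$, then $g=0$ almost everywhere.

**Lemma 2.1 (Approximation at small weighted cost).** *For every $\beta>1$ and $\epsilon>0$, there are finitely many $x_j\in\mathbb R$ and nonzero $c_j\in\mathbb C$ with*
$$
\Bigl\Vert\varphi_0-\sum_jc_j\varphi_{x_j}\Bigr\Vert\le\epsilon,\qquad\sum_j|c_j|e^{-\beta x_j^2}\le\epsilon.\tag{2.2}
$$

*Proof.* The finite sums obeying the second inequality form a convex balanced set. Suppose that $\varphi_0$ is outside its closure. Hahn–Banach separation gives $f\in L^2(\mathbb R)$ such that $g(x)=\langle f|\varphi_x\rangle$ satisfies $|g(0)|>1$ and $|g(x)|\le\epsilon^{-1}e^{-\beta x^2}$ for all $x$.

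The function $g=\bar f*\varphi_0$ is continuous, and $\hat g(\xi)=F(\xi)e^{-\xi^2/4}$ for some $F\in L^2(\mathbb R)$. Put $g_1(x)=g(x)e^{-x^2}$. Then $|g_1(x)|\le\epsilon^{-1}e^{-(\beta+1)x^2}$. The convolution theorem and Cauchy–Schwarz give
$$
|\hat g_1(\xi)|\le C\Vert F\Vert_2\Bigl(\int e^{-\eta^2/2-(\xi-\eta)^2/2}\,d\eta\Bigr)^{1/2}=C'e^{-\xi^2/8}.
$$
Since $(\beta+1)/8>1/4$, Hardy's theorem and continuity give $g_1\equiv0$. This contradicts $|g(0)|>1$. ∎

The coefficients in (2.2) determine a background distribution that hides the amplitude $0$ from Eve much better than from Bob.

**Proposition 2.2 (Gaussian secrecy).** *Let $0<v<1/4$. There is a finitely supported joint distribution of a bit $U$ and a real amplitude $x$ such that*
$$
H(U|\zeta)<H(U|F).
$$
*Here $\zeta$ is $x$ plus independent centered Gaussian noise of variance $v$, and the system $F$ is in the state $\varphi_x$.*

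*Proof.* Fix $1<\beta<1/(4v)$ and put $\delta=1/(2v)-2\beta>0$. Take $0<\epsilon<1/16$ and apply Lemma 2.1. Set
$$
w_j=|c_j|e^{\beta x_j^2},\qquad\Omega=1+\sum_jw_j.
$$
Let $(U,x)=(0,0)$ with probability $1/\Omega$, and $(U,x)=(1,x_j)$ with probability $w_j/\Omega$.

*Bob's uncertainty.* Let $p$ be the centered Gaussian density of variance $v$, and put $m(z)=\sum_jw_jp(z-x_j)$. Completing the square gives
$$
\frac{m(z)}{p(z)}=\sum_j|c_j|e^{-\beta x_j^2}\,e^{zx_j/v-\delta x_j^2}\le e^{z^2/(4\delta v^2)}.
$$
Since $m\ln(1+p/m)\le p$, it follows that
$$
\Omega H(U|\zeta)=\int\Bigl[p\ln\Bigl(1+\frac mp\Bigr)+m\ln\Bigl(1+\frac pm\Bigr)\Bigr]dz\le\ln2+\frac1{4\delta v}+1.\tag{2.3}
$$
This bound is independent of $\epsilon$.

*Eve's uncertainty.* Work on the finite-dimensional span of $\varphi_0$ and the $\varphi_{x_j}$. Put
$$
\tau_0=|\varphi_0\rangle\langle\varphi_0|,\qquad\tau_1=\sum_jw_j|\varphi_{x_j}\rangle\langle\varphi_{x_j}|,\qquad\tau=\tau_0+\tau_1.
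$$
By operator monotonicity of the logarithm, the term $u=1$ below is nonnegative. Hence
$$
\Omega H(U|F)=\sum_{u=0}^1\operatorname{Tr}\tau_u(\ln\tau-\ln\tau_u)\ge\langle\varphi_0|\ln\tau|\varphi_0\rangle.\tag{2.4}
$$
Let $\psi=\sum_jc_j\varphi_{x_j}$. Since $\sum_j|c_j|^2/w_j\le\epsilon$, Cauchy–Schwarz gives $|\psi\rangle\langle\psi|\preceq\epsilon\tau$. Let $\Pi$ project onto the eigenspaces of $\tau$ with eigenvalues at most $K=1/(16\epsilon)>1$. Then $\Vert\Pi\psi\Vert^2\le\epsilon K=1/16$, so $\Vert\Pi\varphi_0\Vert\le1/4+\epsilon\le1/2$.

Moreover, $\tau\succeq\tau_0$ implies $\langle\varphi_0|\tau^{-1}|\varphi_0\rangle\le1$. Inserting the scalar inequality $\ln\lambda\ge\mathbf 1_{\{\lambda>K\}}\ln K-1/\lambda$ into (2.4) yields
$$
\Omega H(U|F)\ge\frac34\ln\frac1{16\epsilon}-1.
$$
For sufficiently small $\epsilon$, this exceeds (2.3). ∎

### 2.2 Amplifying an estimation advantage

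Bob will measure his SLD on each output. We bound Eve by giving her a purification with the same SLD information as her actual state.

**Theorem 2.3 (Amplification).** *Suppose that a faithful state $\sigma$ and a traceless Hermitian operator $X$ on $A$ satisfy*
$$
q_B:=q_{\mathcal N(\sigma)}(\mathcal N(X))>q_{\mathcal M(\sigma)}(\mathcal M(X))=:q_E.
$$
*Then, for all sufficiently large $n$, some binary ensemble of separable states on $A^n$ has $I(U:B^n)>I(U:E^n)$.*

*Proof.* If $q_E=0$, then $\mathcal M(X)=0\ne\mathcal N(X)$. The letters $(\sigma\pm\theta X)\otimes\sigma^{\otimes(n-1)}$ with small $\theta>0$ prove the claim. Otherwise rescale $X$ so that $q_E=4$, and put $v=1/q_B<1/4$. Draw $(U,x)$ as in Proposition 2.2 and send
$$
\bigl(\sigma+xX/\sqrt n\bigr)^{\otimes n}.
$$
Only finitely many amplitudes occur, so these are faithful states for large $n$.

*Bob's limit.* Let $L_B$ be the SLD of $\mathcal N(X)$ at $\mathcal N(\sigma)$. On each output it has mean $xq_B/\sqrt n$, and its variance tends to $q_B$. Let $\zeta_n$ be the sum of the $n$ measured values divided by $q_B\sqrt n$. By the central limit theorem for bounded triangular arrays, $(U,\zeta_n)$ converges in law to $(U,\zeta)$. Relative entropy is jointly lower semicontinuous under weak convergence [20]. Together with data processing, this gives
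$$
\limsup_nH(U|B^n)\le H(U|\zeta).\tag{2.5}
$$

*Eve's limit.* Write $\omega_\theta=\mathcal M(\sigma+\theta X)$ and $\omega=\omega_0$. For small $\theta$, the Hermitian operators
$$
G_\theta=\omega^{-1/2}\bigl(\omega^{1/2}\omega_\theta\,\omega^{1/2}\bigr)^{1/2}\omega^{-1/2}
$$
depend smoothly on $\theta$ and satisfy $G_\theta\omega G_\theta=\omega_\theta$. Differentiating this identity gives $G_\theta=I+\theta L_E/2+O(\theta^2)$, where $L_E$ is Eve's SLD and $\operatorname{Tr}\omega L_E^2=4$.

If $\chi_0$ purifies $\omega$, then $\chi_\theta=(G_\theta\otimes I)\chi_0$ purifies $\omega_\theta$. For $\theta,\theta'=O(n^{-1/2})$,
$$
\begin{aligned}
\operatorname{Re}\langle\chi_\theta|\chi_{\theta'}\rangle&=1-\tfrac12\operatorname{Tr}\omega(G_\theta-G_{\theta'})^2=1-\tfrac12(\theta-\theta')^2+O(n^{-3/2}),\\
\operatorname{Im}\langle\chi_\theta|\chi_{\theta'}\rangle&=\tfrac1{2i}\operatorname{Tr}\omega[G_\theta-I,G_{\theta'}-I]=O(n^{-3/2}).
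\end{aligned}
$$
Hence $\langle\chi_{x/\sqrt n}|\chi_{y/\sqrt n}\rangle^n\to e^{-(x-y)^2/2}$, the overlap in (2.1). The entropy of a finite mixture of pure states with fixed weights is a continuous function of their Gram matrix. Giving Eve the purifying systems can only reduce her uncertainty, so
$$
\liminf_nH(U|E^n)\ge H(U|F).\tag{2.6}
$$
Combine (2.5), (2.6), and Proposition 2.2. ∎

### 2.3 Zero private capacity

Applying amplification to every tensor power gives the converse of [10, Theorem 4.1].

**Theorem 2.4 (Estimation characterizes zero capacity).** *For finite-dimensional channels $\mathcal M,\mathcal N$ with a common input, the following are equivalent.*

1. *$C_s(\mathcal M,\mathcal N)=0$.*
2. *For every $n$ and Hermitian $Y$ on $B^n$, there is a Hermitian $H$ on $E^n$ with*
$$
\mathcal M_n^\dagger(H)=\mathcal N_n^\dagger(Y),\qquad\mathcal M_n^\dagger(H^2)\preceq\mathcal N_n^\dagger(Y^2).\tag{2.7}
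$$
3. *$\chi^2_{\rm m}(\mathcal N_n(\rho)\Vert\mathcal N_n(\sigma))\le\chi^2_{\rm m}(\mathcal M_n(\rho)\Vert\mathcal M_n(\sigma))$ for every $n$ and all states $\rho,\sigma$ on $A^n$.*
4. *The estimation comparison (1.2) holds.*

*For $\mathcal M=\mathcal N^c$, each condition is equivalent to $P(\mathcal N)=0$.*

*Proof.* Assume 1. Theorem 2.3, applied to $(\mathcal M_n,\mathcal N_n)$, gives
$$
q_{\mathcal N_n(\sigma)}(\mathcal N_n(X))\le q_{\mathcal M_n(\sigma)}(\mathcal M_n(X))\tag{2.8}
$$
for faithful $\sigma$ and traceless Hermitian $X$. Adding $c\sigma$ to $X$ adds $c^2$ to both sides, so (2.8) holds for all Hermitian $X$. Appendix A derives 2 from (2.8).

Given 2, each trial observable $Y$ for Bob in (1.6) has a counterpart $H$ for Eve with at least the same value. This proves 3. Condition 3 implies 4 by (1.7).

Finally, suppose that 1 fails, so some ensemble $\{p_u,\rho_u\}$ on $A^m$ has positive private information. Apply the wiretap coding theorem [1, 2] to $u\mapsto\mathcal N_m(\rho_u)\otimes\mathcal M_m(\rho_u)$. It gives pairs of block inputs whose output trace distances tend to one for Bob and to zero for Eve. By (1.7), condition 4 fails. ∎

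The estimator $H$ in (2.7) works for all input states at once. Unlike a signed lift, it is not asserted to depend linearly on $Y$. The next section identifies a setting in which the estimators for all blocklengths come from one linear map.

## 3 Twisted signed lifts

We first attach a nonempty interval to every pair with zero capacity. For classical inputs and a spanning condition on Eve, we then show that this interval can be computed from one use and decides superactivation.

### 3.1 The twist interval

For a state $\omega=\sum_is_i|i\rangle\langle i|$, an arbitrary operator $Y$, and $t\in[0,1]$, put
$$
k_t(\omega,Y)=\operatorname{Tr}Y^\dagger\omega^tY\omega^{1-t}=\sum_{i,j}s_i^ts_j^{1-t}|Y_{ij}|^2.
$$
We use $\omega^0=I$, also for singular $\omega$. For fixed $t$ and $Y$, this function is continuous in $\omega$, and it is concave by Lieb's theorem [15]. For faithful $\omega$, its dual form is
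$$
g_t(\omega,Z)=\sup_Y\{2\operatorname{Re}\operatorname{Tr}Z^\dagger Y-k_t(\omega,Y)\}=\sum_{i,j}\frac{|Z_{ij}|^2}{s_i^ts_j^{1-t}}.\tag{3.1}
$$
Both forms are multiplicative under tensor products. For $Z\ne0$, the function $t\mapsto\ln g_t(\omega,Z)$ is continuous and convex.

**Definition 3.1 (Twist interval).** The set $\mathsf{Tw}(\mathcal W)$ consists of all $t\in[0,1]$ such that
$$
g_t(\mathcal N_n(\sigma),\mathcal N_n(X))\le g_0(\mathcal M_n(\sigma),\mathcal M_n(X))\tag{3.2}
$$
for every $n$, every faithful state $\sigma$ on $A^n$, and every $X\in\mathcal L(A^n)$.

By convexity, this is a closed interval, possibly empty. Non-Hermitian directions matter here, since Hermitian ones do not distinguish $t$ from $1-t$.

**Theorem 3.2 (Zero capacity selects a twist).** *For arbitrary finite-dimensional pairs,*
$$
C_s(\mathcal W)=0\ \Longrightarrow\ \mathsf{Tw}(\mathcal W)\ne\emptyset,\qquad
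\mathsf{Tw}(\mathcal W_1\otimes\mathcal W_2)\subseteq\mathsf{Tw}(\mathcal W_1)\cap\mathsf{Tw}(\mathcal W_2).
$$
*Thus two pairs with disjoint intervals have positive joint capacity.*

*Proof.* Extend $q_\omega$ to $Z=Z_1+iZ_2$, with $Z_1,Z_2$ Hermitian, by
$$
q_\omega(Z)=q_\omega(Z_1)+q_\omega(Z_2)=\sum_{i,j}\frac{2|Z_{ij}|^2}{s_i+s_j}.
$$
If $C_s(\mathcal W)=0$, then (2.8) holds for all operators $X$. We have $q_\omega(Z)\le2g_0(\omega,Z)$, and Appendix B shows that, for $Z\neq0$,
$$
\liminf_{m\to\infty}\frac1m\ln q_{\omega^{\otimes m}}(Z^{\otimes m})\ge\min_{t\in[0,1]}\ln g_t(\omega,Z).\tag{3.3}
$$

Consider a test $(n,\sigma,X)$ with $\mathcal N_n(X)\ne0$. Other tests impose no condition in (3.2). By (2.8), also $\mathcal M_n(X)\ne0$, so we can define the continuous convex function
$$
h(t)=\ln g_t(\mathcal N_n(\sigma),\mathcal N_n(X))-\ln g_0(\mathcal M_n(\sigma),\mathcal M_n(X)).
$$
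Apply (2.8) to $(\sigma^{\otimes m},X^{\otimes m})$, bound its right side by $2g_0^m$, and use (3.3). This gives $\min_th(t)\le0$. Each set $\{h\le0\}$ is therefore a nonempty compact interval, and $\mathsf{Tw}(\mathcal W)$ is their intersection. It suffices to show that any two of them meet.

If the intervals of $h_1$ and $h_2$ were disjoint, then $\min_t\max\{h_1(t),h_2(t)\}>0$. The minimax theorem [21] would give $\lambda\in[0,1]$ such that $\lambda h_1+(1-\lambda)h_2$ has positive minimum. Approximating $\lambda$ by a rational number gives positive integers $m_1,m_2$ for which $m_1h_1+m_2h_2$ has positive minimum. But this is the function belonging to the tensor product of $m_1$ copies of the first test and $m_2$ copies of the second. This is a contradiction.

For the inclusion, tensor a test for one pair with a test $X=\sigma$ for the other, and use $g_t(\omega,\omega)=1$. ∎

### 3.2 A single-letter criterion

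A pair has *classical input* if
$$
\mathcal M(X)=\sum_a\langle a|X|a\rangle\mu_a,\qquad\mathcal N(X)=\sum_a\langle a|X|a\rangle\nu_a.
$$
We call such a pair *spanning* if $\mathfrak A=\operatorname{span}_{\mathbb C}\{\mu_a\}$ is closed under multiplication. The main case is $\mathfrak A=\mathcal L(E)$, which is the full-output-span condition of [10, Appendix A.2]. It holds for generic states $\mu_a$ when there are at least $d_E^2$ letters. No condition is placed on Bob's states.

**Definition 3.3 (Twisted signed lift).** For a pair with classical input, a *$t$-twisted signed lift* is a Hermiticity-preserving linear map $\mathcal J:\mathcal L(B)\to\mathcal L(E)$ such that
$$
\operatorname{Tr}\mu_a\mathcal J(Y)=\operatorname{Tr}\nu_aY,\qquad k_0(\mu_a,\mathcal J(Y))\le k_t(\nu_a,Y)\tag{3.4}
$$
for all letters $a$ and all $Y\in\mathcal L(B)$.

**Theorem 3.4 (Single-letter criterion).** *Let $\mathcal W$ have classical input.*

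1. *If $\mathcal W$ has a $t$-twisted signed lift, then $C_s(\mathcal W)=0$ and $t\in\mathsf{Tw}(\mathcal W)$.*
2. *If $\mathcal W$ is spanning and $t\in\mathsf{Tw}(\mathcal W)$, then the mean equations in (3.4) have a unique $\mathfrak A$-valued solution $\mathcal J$, and it is a $t$-twisted signed lift.*

*Consequently, a spanning pair has zero secrecy capacity if and only if it has a $t$-twisted signed lift for some $t\in[0,1]$.*

*Proof.* *Sufficiency.* For each letter, the inequality in (3.4) compares two positive semidefinite forms on $\mathcal L(B)$. Such comparisons are preserved by tensor products. Hence a tensor product of $t$-twisted lifts is a $t$-twisted lift. For a string $\mathbf a$ with product outputs $\mu_{\mathbf a},\nu_{\mathbf a}$, and $H=\mathcal J^{\otimes n}(Y)$, we obtain
$$
\operatorname{Tr}\mu_{\mathbf a}H=\operatorname{Tr}\nu_{\mathbf a}Y,\qquad k_0(\mu_{\mathbf a},H)\le k_t(\nu_{\mathbf a},Y).\tag{3.5}
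$$
If $Y$ is Hermitian, so is $H$. The inequality $s_i^ts_j^{1-t}\le ts_i+(1-t)s_j$ then gives $\operatorname{Tr}\mu_{\mathbf a}H^2\le\operatorname{Tr}\nu_{\mathbf a}Y^2$. The operators compared in (2.7) are diagonal in the strings $\mathbf a$, so (2.7) holds and $C_s(\mathcal W)=0$.

For arbitrary $Y$, average (3.5) over the diagonal of a faithful state $\sigma$. Lieb's concavity gives
$$
k_0(\mathcal M_n(\sigma),H)\le k_t(\mathcal N_n(\sigma),Y).
$$
The mean equations give $\operatorname{Tr}\mathcal M_n(X)^\dagger H=\operatorname{Tr}\mathcal N_n(X)^\dagger Y$. Taking the supremum over $Y$ in (3.1) proves (3.2).

*Necessity.* At $n=1$, (3.2) implies $\ker\mathcal M\subseteq\ker\mathcal N$. Therefore $\mathcal M(X)\mapsto\operatorname{Tr}\mathcal N(X)Y$ is a well-defined linear functional on $\mathfrak A$. Since $\mathfrak A$ is closed under adjoints, this functional is represented by a unique $\mathcal J(Y)\in\mathfrak A$. Uniqueness makes $\mathcal J$ linear and Hermiticity preserving.

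Fix $Y$ and a faithful $\sigma$, and put $H=\mathcal J(Y)$ and $\omega=\mathcal M(\sigma)$. Because $\mathfrak A$ is an algebra, $H\omega=\mathcal M(X)$ for some $X$. For this direction,
$$
g_0(\omega,\mathcal M(X))=k_0(\omega,H)=\operatorname{Tr}\mathcal M(X)^\dagger H=\operatorname{Tr}\mathcal N(X)^\dagger Y.
$$
Equations (3.1) and (3.2) now give
$$
2k_0(\omega,H)-k_t(\mathcal N(\sigma),Y)\le g_t(\mathcal N(\sigma),\mathcal N(X))\le k_0(\omega,H).
$$
Thus $k_0(\mathcal M(\sigma),H)\le k_t(\mathcal N(\sigma),Y)$. Letting $\sigma\to|a\rangle\langle a|$ proves (3.4).

The final assertion follows by combining both parts with Theorem 3.2. ∎

To test a spanning pair, one first solves the linear equations for $\mathcal J$. What remains is one $d_B^2\times d_B^2$ matrix inequality per letter, with $t$ as the only unknown.

### 3.3 Superactivation

Twisted lifts with a common $t$ can be tensored. By Theorem 3.2, this is the only way for a product of spanning pairs to have zero capacity.

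**Corollary 3.5 (Exact activation criterion).** *For spanning pairs $\mathcal W_1,\dots,\mathcal W_m$ with $m\ge2$,*
$$
\mathsf{Tw}\Bigl(\bigotimes_i\mathcal W_i\Bigr)=\bigcap_i\mathsf{Tw}(\mathcal W_i),
$$
*and the product has zero secrecy capacity exactly when this set is nonempty. If the product has positive capacity, so does the product of some two of its factors.*

*Proof.* Theorem 3.2 gives one inclusion and the necessity of a nonempty intersection. For a common $t$, tensor the lifts from part 2 of Theorem 3.4 and apply part 1. The last statement holds because compact intervals that meet pairwise have a common point. ∎

The endpoints of $[0,1]$ recover the complete comparisons.

**Proposition 3.6 (Endpoints).** *For a spanning pair, $0\in\mathsf{Tw}(\mathcal W)$ if and only if a complete signed lift exists, if and only if $\mathcal M$ is completely less noisy than $\mathcal N$. The same equivalences hold for $1\in\mathsf{Tw}(\mathcal W)$ with $T\circ\mathcal N$ in place of $\mathcal N$.*

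*Proof.* If $0\in\mathsf{Tw}(\mathcal W)$, let $\mathcal J$ be a $0$-twisted lift. Take $Y=\sum_{r,s}|r\rangle\langle s|\otimes Y_{rs}$ on $RB$ and a vector $\xi\in R$. Apply (3.4) to $\sum_s\xi_sY_{rs}$ and sum over $r$. This is the second-moment inequality for the input $|\xi\rangle\langle\xi|\otimes|a\rangle\langle a|$. Both channels dephase $A$, so mixtures of these inputs suffice. Thus $\mathcal J$ is a complete signed lift, and the complete less-noisy order follows.

Conversely, let $\mathcal W_{\rm id}$ be the pair of two qubit identity channels. Tensorization of the complete order gives $C_s(\mathcal W\otimes\mathcal W_{\rm id})=0$. The test $\sigma=\operatorname{diag}(1/3,2/3)$, $X=|0\rangle\langle1|$ shows that $\mathsf{Tw}(\mathcal W_{\rm id})\subseteq\{0\}$. Theorem 3.2 then gives $0\in\mathsf{Tw}(\mathcal W)$.

For the other endpoint, use $k_t(\nu^{\mathsf T},Y^{\mathsf T})=k_{1-t}(\nu,Y)$. ∎

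## 4 Examples

The first example uses Theorem 2.3 to locate the private-capacity threshold of a quantum channel. The second shows that every twist in Theorem 3.4 is needed.

### 4.1 Generalized amplitude damping

For damping $\gamma\in[0,1]$ and thermal population $r\in[0,1]$, put $\eta=1-\gamma$. The channel $\mathcal A_{\gamma,r}$ has Kraus operators
$$
\begin{aligned}
K_0&=\sqrt{1-r}\,\operatorname{diag}(1,\sqrt\eta),&K_1&=\sqrt{\gamma(1-r)}\,|0\rangle\langle1|,\\
K_2&=\sqrt r\,\operatorname{diag}(\sqrt\eta,1),&K_3&=\sqrt{\gamma r}\,|1\rangle\langle0|.
\end{aligned}
$$
It is antidegradable for $\gamma\ge1/2$ [22].

**Example 4.1 (Threshold at every temperature).** *For every $r\in[0,1]$, $P(\mathcal A_{\gamma,r})>0$ if and only if $\gamma<1/2$.*

*Proof.* Take $\sigma=I/2$ and $X=(|0\rangle\langle1|+|1\rangle\langle0|)/2$. Bob's state is diagonal and his direction is $\sqrt\eta\,X$, so $q_B=\eta$.

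The complement has entries $\mathcal M(Z)_{ij}=\operatorname{Tr}K_iZK_j^\dagger$. Put $\omega=\mathcal M(\sigma)$ and $c=\sqrt{r(1-r)\eta}$. The only off-diagonal entries of $\omega$ are $\omega_{02}=\omega_{20}=c$, and
$$
\omega_{00}+\omega_{11}=1-r,\qquad\omega_{22}+\omega_{33}=r.
$$
The entries of $\mathcal M(X)$ at $01$, $21$, $03$, $23$ are $\sqrt\gamma/2$ times $1-r$, $c$, $c$, $r$, respectively. Apart from their transposes, all other entries vanish. Hence $\mathcal M(X)=(\omega L+L\omega)/2$ for
$$
L=\sqrt\gamma\,\bigl(|0\rangle\langle1|+|1\rangle\langle0|+|2\rangle\langle3|+|3\rangle\langle2|\bigr).
$$
Since $L^2=\gamma I$, we have $q_E=\gamma$. Theorem 2.3 applies whenever $\gamma<1/2$, and antidegradability covers the remaining range. ∎

### 4.2 Parallel and antiparallel spins

Gisin and Popescu observed that antiparallel spins can carry more information about a direction than parallel ones [23]. We determine exactly when a noisy form of this effect yields secrecy.

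Let the letters $a\in\mathbb R^3$ be the four unit vectors of a regular tetrahedron, and let $\boldsymbol\sigma$ be the vector of Pauli matrices. For $-1\le\kappa\le1$, define $\mathcal S_\kappa$ by
$$
\mu_a=\tfrac12(I+a\cdot\boldsymbol\sigma),\qquad\nu_a=\tfrac12(I+\kappa\,a\cdot\boldsymbol\sigma).
$$
Eve receives a pure spin. Bob receives a depolarized spin, which is reversed if $\kappa<0$. Set $t_*(\kappa)=1$ for $0\le\kappa\le1/2$, $t_*(1)=0$, and
$$
t_*(\kappa)=\frac{\ln\bigl[(1+\kappa)/(2\kappa^2)\bigr]}{\ln\bigl[(1+\kappa)/(1-\kappa)\bigr]}\qquad(1/2<\kappa<1).
$$
On $[1/2,1]$, this function decreases continuously and strictly from one to zero.

**Theorem 4.2 (Spin pairs).** *For $\kappa,\kappa'\in[0,1]$,*
$$
\mathsf{Tw}(\mathcal S_\kappa)=[0,t_*(\kappa)],\qquad\mathsf{Tw}(\mathcal S_{-\kappa'})=[1-t_*(\kappa'),1].
$$
*Both pairs have zero secrecy capacity, and*
$$
C_s(\mathcal S_\kappa\otimes\mathcal S_{-\kappa'})>0\iff t_*(\kappa)+t_*(\kappa')<1.\tag{4.1}
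$$
*Every closed subinterval of $[0,1]$ is the twist interval of such a product.*

*Proof.* The four states $\mu_a$ span all qubit operators. For either sign of $\kappa$, the mean equations give
$$
\mathcal J(Y)=\kappa Y+\tfrac12(1-\kappa)(\operatorname{Tr}Y)I.
$$
Fix $a$ and use a basis with $\mu_a=|0\rangle\langle0|$. Writing $p_\pm=(1\pm\kappa)/2$, we find
$$
\begin{aligned}
k_0(\mu_a,\mathcal J(Y))&=|p_+Y_{00}+p_-Y_{11}|^2+\kappa^2|Y_{10}|^2,\\
k_t(\nu_a,Y)&=p_+|Y_{00}|^2+p_-|Y_{11}|^2+p_-^tp_+^{1-t}|Y_{10}|^2+p_+^tp_-^{1-t}|Y_{01}|^2.
\end{aligned}
$$
The diagonal terms satisfy the required inequality by convexity. Thus (3.4) is equivalent to
$$
2\kappa^2\le(1+\kappa)^{1-t}(1-\kappa)^t.
$$
Solving for $t$ gives the two intervals by Theorem 3.4. Corollary 3.5 gives (4.1). To realize $[t_0,t_1]$, choose $t_*(\kappa)=t_1$ and $t_*(\kappa')=1-t_0$. ∎

For equal noise, $t_*(\kappa)<1/2$ means $4\kappa^4>1-\kappa^2$. Hence
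$$
C_s(\mathcal S_\kappa\otimes\mathcal S_{-\kappa})>0\iff\kappa>\kappa_0:=\sqrt{\frac{\sqrt{17}-1}{8}}\simeq0.6248.
$$
For $1/2<\kappa\le\kappa_0$, the product has zero secrecy capacity and its interval contains neither endpoint. By Proposition 3.6, Eve's channel is then completely less noisy than neither Bob's channel nor its transpose.

Choosing $t_0=t_1=t$ gives a pair with sixteen letters and two-qubit outputs whose only twist is $t$. As $t$ varies, these form a continuum of zero-capacity wiretap channels, any two distinct members of which superactivate.

## 5 Discussion

Zero private capacity is equivalent to a statement about second moments at every blocklength. Eve need not simulate Bob's state, but she must be able to estimate each of his observables without bias and without additional variance. For spanning wiretap pairs, one linear map supplies these estimators at all blocklengths. Complete signed lifts and their transposes are the two ends of a one-parameter family of such maps. In that class, superactivation occurs exactly when the factors require incompatible values of the parameter.

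The results have three limitations. First, Theorem 2.4 remains a regularized criterion, and the separation argument in Lemma 2.1 gives no explicit rate or blocklength. A quantitative form of that lemma would be needed to obtain them. Second, the single-letter theorem assumes a classical input, and its converse uses the spanning condition. For general pairs, we prove only that a nonempty twist interval is necessary for zero capacity. Third, the examples that require an interior twist are wiretap pairs in which Eve does not hold the full complement. We do not know whether a channel $\mathcal N$ with $P(\mathcal N)=0$ can have $\mathsf{Tw}(\mathcal N^c,\mathcal N)\subset(0,1)$.

## Appendix A: State-independent estimators

We derive (2.7) from (2.8). The argument is a single-observable version of the duality and minimax method of [10, Appendix A.1]. Fix $n$ and omit it from the notation.

Inequality (2.8) gives $\ker\mathcal M\subseteq\ker\mathcal N$. Hence the affine space
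$$
\mathcal H=\{H=H^\dagger:\mathcal M^\dagger(H)=\mathcal N^\dagger(Y)\}
$$
is nonempty. For faithful $\sigma$, put $\omega=\mathcal M(\sigma)$, and let $H_\sigma$ minimize $\operatorname{Tr}\omega H^2$ over $\mathcal H$. Call the minimum $b$. Stationarity makes $(\omega H_\sigma+H_\sigma\omega)/2$ orthogonal to $\ker\mathcal M^\dagger$, so it equals $\mathcal M(X)$ for some Hermitian $X$. Then
$$
b=q_\omega(\mathcal M(X))=\operatorname{Tr}\mathcal M(X)H_\sigma=\operatorname{Tr}\mathcal N(X)Y.
$$
By (1.6) and (2.8),
$$
2b-\operatorname{Tr}\mathcal N(\sigma)Y^2\le q_{\mathcal N(\sigma)}(\mathcal N(X))\le b.
$$
Thus $\inf_{H\in\mathcal H}f(H,\sigma)\le0$, where
$$
f(H,\sigma)=\operatorname{Tr}\sigma\bigl[\mathcal M^\dagger(H^2)-\mathcal N^\dagger(Y^2)\bigr].
$$
For singular $\sigma$, apply this to $(1-\epsilon)\sigma+\epsilon I/\operatorname{Tr}I$, drop the nonnegative contribution of the second term to Eve's second moment, and let $\epsilon\to0$.

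The function $f$ is continuous, convex in $H$, and affine on the compact convex set of states. Sion's theorem [21] gives $\inf_{H\in\mathcal H}\max_\sigma f(H,\sigma)\le0$. Since $\mathcal M(I)$ is positive definite, the maximum tends to infinity with $\Vert H\Vert$, so the infimum is attained. A minimizer satisfies (2.7). ∎

## Appendix B: The tensor-power exponent

We prove (3.3), which is a form of Chernoff's theorem [24] for unnormalized weights. On the index pairs $e=(i,j)$ with $Z_{ij}\ne0$, put $a_e=|Z_{ij}|^2/s_i$ and $b_e=|Z_{ij}|^2/s_j$. Since $2/(s+s')\ge\min\{1/s,1/s'\}$,
$$
q_{\omega^{\otimes m}}(Z^{\otimes m})\ge\sum_{e_1,\dots,e_m}\min\Bigl\{\prod_la_{e_l},\prod_lb_{e_l}\Bigr\}.
$$
Let $\pi$ be a probability distribution on the index pairs, with Shannon entropy $H(\pi)$. Retain the sequences of one type $\pi_m$, where $\pi_m\to\pi$. There are $e^{mH(\pi)+o(m)}$ such sequences. The left side of (3.3) is therefore at least
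$$
\max_\pi\min_{t\in[0,1]}\Bigl\{H(\pi)+\sum_e\pi_e\ln\bigl(a_e^tb_e^{1-t}\bigr)\Bigr\}.
$$
The objective is concave in $\pi$ and affine in $t$, so the optimizations can be exchanged. By the Gibbs variational formula, the maximum over $\pi$ is $\ln\sum_ea_e^tb_e^{1-t}=\ln g_t(\omega,Z)$. ∎
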